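\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{What the limit set determines about conditional extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Following Nolde and Wadsworth, the parameters of the conditional extreme value model are often read from the limit set of scaled sample clouds. We examine how far this is justified, in any dimension, for densities with exponential margins and a continuous gauge function. The limit set confines the location slope to its points of contact with a face of the unit cube. Every contact point, every vector of scale indices at most one and every bounded limit density can occur, so the rule that selects the largest contact point is false. At a contact point of power type, when the sections of the limit set have a volume exponent, we find exactly which scale indices are possible if the gauge approximation to the conditional distribution has an error of power or logarithmic order. An error $o(\log t)$ at level $t$ identifies the indices, and this order is sharp. When the error vanishes, a conditional limit in total variation exists if and only if the rescaled sections converge. The normalization and the limit distribution are then explicit.
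\end{abstract}

\section{Introduction}

Several theories describe random vectors whose components need not be extreme together. In the conditional approach (Heffernan and Tawn, 2004; Heffernan and Resnick, 2007), one component is fixed at a high level $t$. The others are approximated by $a(t)+b(t)Z$, where typically $a(t)\approx\alpha t$ and $b(t)\approx t^\beta$. In the geometric approach (Davis et al., 1988; Balkema et al., 2010), a light-tailed sample is scaled so that it fills out a deterministic limit set, described by a gauge function $g$.

Nolde and Wadsworth (2022, Proposition~5) connect the two approaches in dimension two. They show that $g(1,\alpha)=1$, and state that $\alpha$ is the largest solution of this equation. Under a second-order condition on the density, they obtain $\beta$ from the regular variation of $g(1,\alpha+\cdot)-1$. Simpson and Tawn (2024) use this link for estimation, and Papastathopoulos and Wadsworth (2026, Proposition~1) extend the statements about $\alpha$ to any dimension. These results assume that the conditional limit exists, and do not describe its distribution. Sufficient conditions for existence are known for homothetic densities and polar representations (Balkema and Embrechts, 2007; Foug\`eres and Soulier, 2010; Barbe and Seifert, 2013). In the other direction, Tendijck et al.\ (2023) show that the conditional limit does not determine the rate of decay of the joint tail.

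The difficulty is one of resolution. The gauge function gives the log density at level $t$ up to an error $o(t)$, whereas the conditional limit depends on terms of order one. We ask what can be recovered as this error decreases, for densities with exponential margins and a continuous gauge function in any dimension.

With no further control of the error, any solution of $g(1,\alpha)=1$ can be combined with any scale indices $\beta_i\le1$ and any bounded limit density. In particular, the statements about the largest solution in the two propositions just cited are false. Next, suppose that the sections of the limit set shrink at power rates, in the sense of Definition~\ref{def:reg}. For errors of order $t^\gamma$ and $\kappa\log t$ we give inequalities for $\beta$, and show that every solution of these inequalities is attained. If the error is $o(\log t)$, then $\alpha$ is a flattest point of contact, and $\beta$ is determined by the geometry there. For convex limit sets we bound $b$ without assuming power rates. Finally, when the error vanishes, we give a necessary and sufficient geometric condition for a conditional limit in total variation, and identify the limit.

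Section~\ref{sec:def} gives the definitions, including our measure of error. Section~\ref{sec:links} contains the results and their proofs. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:disc} discusses what remains open.

\section{Background and definitions}\label{sec:def}

Let $d\ge2$ and $m=d-1$. Operations on vectors are componentwise, $|B|$ is the Lebesgue measure of $B$, and functions of $t$ are measurable. Limits are taken as $t\to\infty$ or $\eps\downarrow0$. We write $\RV^\infty_\rho$ and $\RV^0_\rho$ for regular variation with index $\rho$ at infinity and at zero. We use the characterization theorem and Potter's bounds (Bingham et al., 1987, Theorems~1.4.1 and~1.5.6).

\subsection{Conditional extremes}

Throughout, $X=(X_1,Y)$ has standard exponential margins and a density $f$ on $[0,\infty)^d$. We fix a version with $\int f(t,y)\,dy=e^{-t}$. Let $P_t$ be the distribution of $Y/t$ given $X_1=t$, which has density $t^me^tf(t,tu)$.

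We say that $X$ has a \emph{conditional limit} $K$, with normalization $a(t)\in\R^m$ and $b(t)\in(0,\infty)^m$, if the distribution of $\{Y-a(t)\}/b(t)$ given $X_1=t$ converges vaguely on $\R^m$ to $K$. Here $K$ is a non-zero measure, none of whose margins is concentrated at one point. Mass may thus escape to infinity. Nolde and Wadsworth (2022) assume that the conditional densities converge pointwise to a probability density, which by Scheff\'e's lemma gives convergence in total variation.

For each $i$, there are bounded open sets $O,O'$ charged by $K$ whose $i$th coordinates differ by at least some $\delta>0$. Put $O_t=\{a(t)+b(t)O\}/t$, and define $O'_t$ likewise. Then, for some $p>0$ and all large $t$,
\begin{equation}\label{eq:win}
P_t(O_t)\ge p,\qquad P_t(O'_t)\ge p.
\end{equation}

\subsection{Limit sets and their sections}

Call $g:[0,\infty)^d\to[0,\infty)$ \emph{admissible} if it is continuous and homogeneous of order one, $g(x)\ge\max_jx_j$, and $g$ takes the value 1 on each face $\{x_j=1\}$. The last two conditions reflect the exponential margins. We assume throughout that samples of size $n$ from $X$, scaled by $\log n$, converge in probability onto $G=\{g\le1\}$, with $g$ admissible.

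We need two facts (Nolde and Wadsworth, 2022, Propositions~1 and~2). This convergence implies that $n\mathbb P(X/\log n\in B)\to0$ for closed sets $B$ disjoint from $G$. It holds whenever
\begin{equation}\label{eq:dens}
-\log f(tx_t)/t\to g(x)\qquad\text{for all }x_t\to x\text{ in }[0,\infty)^d.
\end{equation}

Put $r(u)=g(1,u)-1$ on $[0,\infty)^m$, and $r=\infty$ elsewhere. Define
\[
C(\eps)=\{u:r(u)\le\eps\}\subseteq[0,1+\eps]^m,\qquad A=C(0).
\]
Thus $C(\eps)$ is the section of $(1+\eps)G$ at $x_1=1$, and $A$ is the set of \emph{contact points} of $G$ with that face. Neighbourhoods are relative to $[0,\infty)^m$.

\begin{dfn}\label{def:reg}
The \emph{volume exponent} is $\mu=\lim\log|C(\eps)|/\log\eps$, when this limit exists and is finite. A point $\alpha\in A$ is \emph{regular}, with exponents $s_1,\dots,s_m\in[0,\infty)$, if
\begin{itemize}
\item[(R1)] for some neighbourhood $N_\alpha$ of $\alpha$ and each $i$, the projection of $C(\eps)\cap N_\alpha$ on the $i$th axis has diameter at most $\eps^{s_i+o(1)}$;
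\item[(R2)] $C(\eps)$ contains a box, parallel to the axes and with side lengths $\eps^{s_i+o(1)}$, that shrinks to $\alpha$.
\end{itemize}
\end{dfn}

A positive definite Hessian gives $s_i=1/2$, and a corner with $r(u)\asymp\|u-\alpha\|$ gives $s_i=1$. When $d=2$, one-sided orders $r(\alpha\pm u)=u^{\rho_\pm+o(1)}$, with $\rho_\pm>0$, give $s=1/\max(\rho_+,\rho_-)$. The points of a non-degenerate interval in $A$ have $s=0$.

By (R2), $\mu\le\sum_is_i$. If $A$ consists of finitely many regular points, then $\mu$ exists and is the smallest of these sums.

\subsection{The error of the gauge approximation}

If $f$ were proportional to $e^{-g}$, then $P_t$ would equal
\[
Q_t(du)=e^{-tr(u)}\,du/I(t),\qquad I(t)=\int e^{-tr(u)}\,du.
\]
For $t\ge1$ and $\eps>0$,
\begin{equation}\label{eq:basic}
I(t)\ge e^{-t\eps}|C(\eps)|,\qquad \int_{\{r>\eps\}}e^{-tr(u)}\,du\le e^{-(t-1)\eps}I(1).
\end{equation}
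Hence $Q_t(N)\to1$ for every neighbourhood $N$ of $A$. Taking $\eps=1/t$ in the first bound and $\eps=(\log t)^2/t$ in the second shows that $I(t)=t^{-\mu+o(1)}$ when $\mu$ exists. If there is a regular point, then $1/I(t)$ grows at most polynomially, by (R2). We also use the identity
\begin{equation}\label{eq:layer}
e^{-tr(u)}=\int_0^\infty e^{-v}\,\ind\{u\in C(v/t)\}\,dv.
\end{equation}

\begin{dfn}
For a function $\phi\ge0$, the \emph{error is at most $\phi$} if there are shifts $\sigma_t\to0$ in $\R^m$ such that, uniformly over Borel sets $B$,
\begin{equation}\label{eq:err}
P_t(B+\sigma_t)\le e^{\phi(t)}Q_t(B)+o(1).
\end{equation}
The error is \emph{bounded} if this holds for every $\phi\to\infty$, and \emph{vanishes} if it holds for $\phi=0$.
\end{dfn}

Vanishing error means that the shifted $P_t$ and $Q_t$ merge in total variation. In general, \eqref{eq:err} is a form of the remote contiguity of Kleijn (2021). It can be checked through the remainder
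\[
R_t(u)=-\log f(t,tu)-tg(1,u).
\]

\begin{lemma}\label{lem:osc}
Suppose that $P_t(N_t)\to1$, $Q_t(N_t)\to1$ and $\sup_{N_t}R_t-\inf_{N_t}R_t\le\phi(t)+o(1)$. Then \eqref{eq:err} holds with $\sigma_t=0$.
\end{lemma}

\begin{proof}
The density $dP_t/dQ_t$ is proportional to $e^{-R_t}$, so $P_t(B\mid N_t)\le e^{\phi+o(1)}Q_t(B\mid N_t)$. Thus $P_t(B)\le\{1+o(1)\}e^\phi Q_t(B)+o(1)$. This gives \eqref{eq:err}, since only sets with $e^\phi Q_t(B)\le1$ need be considered.
\end{proof}

Condition \eqref{eq:dens} gives only $R_t=o(t)$, uniformly on compact sets.

\section{Linking conditional extremes to the sections of the limit set}\label{sec:links}

We first recall Proposition~5 of Nolde and Wadsworth (2022) in this notation. It assumes $d=2$, condition \eqref{eq:dens}, $a(t)/t\to\alpha$, and convergence of the conditional densities to a density that is positive on $(0,\infty)$. Part (i) states that $\alpha\in A$, and its proof shows that $b(t)=o(t)$. Part (ii) states that $b\in\RV^\infty_\beta$ if $r(\alpha+\cdot)\in\RV^0_{1/(1-\beta)}$. It requires a condition on $a(t)-\alpha t$, and the expansion
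\begin{equation}\label{eq:NW}
-\log f(tx_t)/t=g(x_t)+v(t),\qquad v\in\RV^\infty_{-1}\ \text{ or }\ v(t)=o(1/t).
\end{equation}
Part (iii) states that $\alpha=\max A$.

\subsection{Normalizing functions}

\begin{prop}\label{prop:id}
Suppose that $X$ has a conditional limit with $a(t)/t\to\alpha$ and $b(t)=o(t)$.
\begin{enumerate}
\item[(i)] The point $\alpha$ lies in $A$.
\item[(ii)] If $\alpha$ is regular and the error is at most $t^{\gamma+o(1)}$, with $\gamma\in[0,1)$, then
\[
\limsup\frac{\log b_i(t)}{\log t}\le1-(1-\gamma)s_i,\qquad i=1,\dots,m.
\]
\item[(iii)] If $\mu$ exists and the error is at most $\{\kappa+o(1)\}\log t$, with $\kappa\ge0$, then
\[
\limsup\sum_{i=1}^m\Big\{1-\frac{\log b_i(t)}{\log t}\Big\}\le\mu+\kappa.
\]
\item[(iv)] If $\alpha$ is regular, $\mu$ exists and the error is $o(\log t)$, then
\[
\sum_{i=1}^ms_i=\mu\qquad\text{and}\qquad b_i(t)=t^{1-s_i+o(1)},\quad i=1,\dots,m.
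\]
\end{enumerate}
\end{prop}

The two inequalities have different geometric sources. The measure $Q_t$ lives essentially on $C(1/t)$. An error $\phi$ lets $P_t$ spread to about $C(\phi/t)$, which bounds the scale from above. It also lets $P_t$ concentrate on a fraction $e^{-\phi}$ of the volume of $C(1/t)$, which bounds the scale from below. For $d=2$, $b\in\RV^\infty_\beta$ and an error $\kappa\log t$, the result is
\begin{equation}\label{eq:interval}
1-\mu-\kappa\le\beta\le1-s.
\end{equation}
When $\kappa=0$, this is possible only at the flattest contact points, those with $s=\mu$. For the measures $Q_t$ themselves, this selection among finitely many minima is due to Athreya and Hwang (2010).

\begin{proof}[Proof of Proposition~\ref{prop:id}]
(i) The sets $O_t$ in \eqref{eq:win} shrink to $\alpha$. Let $B$ be a closed ball centred at $(1,\alpha)$. For large $n$,
\[
n\mathbb P(X/\log n\in B)\ge n\int_{\log n}^{1+\log n}e^{-t}P_t(O_t)\,dt\ge p(1-e^{-1}).
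\]
So every such ball meets $G$, and $(1,\alpha)\in G$.

(ii) Put $\eps_t=\{\phi(t)+(\log t)^2\}/t=t^{\gamma-1+o(1)}$. By \eqref{eq:basic},
\[
e^{\phi(t)}Q_t(r>\eps_t)\le e^{\eps_t-(\log t)^2}I(1)/I(t)\to0.
\]
Hence $P_t\{C(\eps_t)+\sigma_t\}\to1$. By \eqref{eq:win}, both $O_t-\sigma_t$ and $O'_t-\sigma_t$ eventually meet $C(\eps_t)$, and they do so within $N_\alpha$. Now (R1) gives $\delta b_i(t)/t\le\eps_t^{s_i+o(1)}$.

(iii) The density of $Q_t$ is at most $1/I(t)$. For large $t$, \eqref{eq:win} and \eqref{eq:err} therefore give
\[
p/2\le e^{\phi(t)}|O_t|/I(t)\le t^{\kappa+\mu+o(1)}\prod_i\{b_i(t)/t\}.
\]

(iv) Apply (ii) with $\gamma=0$ and (iii) with $\kappa=0$. The $i$th summand in (iii) has lower limit at least $s_i$, while the sum has upper limit at most $\mu\le\sum_is_i$. Equality must hold throughout.
\end{proof}

For convex limit sets, neither regularity nor a volume exponent is needed. Let $W_i(\eps)$ be the diameter of the projection of $C(\eps)$ on the $i$th axis.

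\begin{prop}\label{prop:convex}
Suppose that $g$ is convex, $X$ has a conditional limit, and the error is at most $\phi$. Then there is $c>0$ such that, for each $i$ and all large $t$,
\[
ce^{-\phi(t)}\le\frac{b_i(t)}{tW_i(1/t)}\le\frac{1+\phi(t)}{c}.
\]
In particular, $b_i(t)=t^{1+o(1)}W_i(1/t)$ if the error is $o(\log t)$, and $b_i(t)\asymp tW_i(1/t)$ if it is bounded.
\end{prop}

\begin{proof}
For $\alpha\in A$ and $v\ge1$, convexity gives $C(v/t)-\alpha\subseteq v\{C(1/t)-\alpha\}$. Thus $|C(v/t)|\le ev^mI(t)$ and $W_i(v/t)\le vW_i(1/t)$. By \eqref{eq:layer},
\[
Q_t(r>v/t)\le e\int_v^\infty e^{-x}x^m\,dx\le c_me^{-v/2},\qquad v\ge1.
\]
Take $v=2\phi(t)+M$, where $M\ge1$ and $c_me^{-M/2}<p/2$. Then $O_t$ and $O'_t$ eventually meet $C(v/t)+\sigma_t$, so $\delta b_i(t)/t\le vW_i(1/t)$. This is the upper bound.

A convex body $C\subset\R^m$ of width $W$ in direction $i$ contains the two cones joining any cross-section to its extreme points in that direction. Each cross-section therefore has $(m-1)$-dimensional volume at most $m|C|/W$. Apply this to $C(\max(v,1)/t)$ in \eqref{eq:layer}. A slab of thickness $\ell$ in direction $i$ then has $Q_t$-measure at most
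\[
\frac{em\ell}{W_i(1/t)}\int_0^\infty e^{-v}\max(v,1)^m\,dv.
\]
The set $O_t$ lies in such a slab with $\ell=O(b_i(t)/t)$, so \eqref{eq:win} and \eqref{eq:err} give the lower bound.

Finally, suppose that the error is bounded. If the ratio or its reciprocal were unbounded, a function $\phi$ tending to infinity slowly enough would violate the bounds.
\end{proof}

\subsection{Sharpness}

Proposition~\ref{prop:id} has a converse. For each $j$, let $A_j$ be the set of contact points on the face $x_j=1$, so that $A_1=A$. Conditional limits given $X_j$ are defined as for $X_1$.

\begin{prop}\label{prop:sharp}
Let $g$ be admissible. For each $j=1,\dots,d$, choose $\alpha^j\in A_j$, $\beta^j\in(-\infty,1]^m$ and a bounded probability density $k^j$ on $\R^m$.
\begin{enumerate}
\item[(i)] There is a density $f$ with standard exponential margins that satisfies \eqref{eq:dens} and has the following property. For every $j$, the normalized conditional densities given $X_j=t$ converge pointwise to $k^j$, with $a^j(t)/t\to\alpha^j$, $b^j(t)=o(t)$ and $b^j_i\in\RV^\infty_{\beta^j_i}$.
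\item[(ii)] Suppose that $\alpha^1$ is regular, and write $\beta=\beta^1$. If $\gamma\in[0,1)$ and $\beta_i\le1-(1-\gamma)s_i$ for all $i$, then $f$ can be chosen with error at most $t^{\gamma+o(1)}$. If $\mu$ exists, $\kappa\ge0$, and
\[
\beta_i\le1-s_i\ \text{ for all }i,\qquad\sum_i(1-\beta_i)\le\mu+\kappa,
\]
then $f$ can be chosen with error at most $\{\kappa+o(1)\}\log t$.
\item[(iii)] If also $A\subset[0,1)^m$, then $f$ can be chosen so that the bounds in (ii) hold for $\sup_NR_t-\inf_NR_t$, where $N$ is a fixed neighbourhood of $A$.
\end{enumerate}
\end{prop}

Thus every value in \eqref{eq:interval} is attained, and $o(\log t)$ in Proposition~\ref{prop:id}(iv) cannot be replaced by any positive multiple of $\log t$.

The construction places a ridge of mass along each direction $\alpha^j$. Beneath the ridges lies a background that produces $G$ but has negligible conditional probability. That such light components can control the limit set was observed by Balkema et al.\ (2012). The next lemma makes the margins exactly exponential. In it, $x$ denotes the point with $x_j=t$ and remaining coordinates $y$, and $\|x\|=\sum_ix_i$.

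\begin{lemma}\label{lem:fill}
Let $g$ be admissible. For each $j$ and all large $t$, let $\pi_j(\cdot\mid t)$ be a jointly measurable probability density on $[0,t-\sqrt t]^m$. Suppose that, for some $q>0$ and uniformly in $y$,
\[
\pi_j(y\mid t)\le\min\{t^q,\ e^{t-g(x)+o(t)}\}.
\]
Then there is a density $f$ with standard exponential margins that satisfies \eqref{eq:dens} and, for each $j$ and all large $t$,
\begin{equation}\label{eq:fill}
e^tf(x)=\omega_j(t)\pi_j(y\mid t)+ce^{t-g(x)-\|x\|^{1/2}}+O(t^qe^{-\sqrt t})\,\ind\{\max_iy_i>t\}.
\end{equation}
Here $c>0$, $\omega_j(t)\to1$, and the last term is non-negative and uniform in $y$.
\end{lemma}

\begin{proof}
Let $f_0(x)=c\exp\{-g(x)-\|x\|^{1/2}\}$. Its $j$th margin is $e^{-t}\eta_j(t)$, where
\[
\eta_j(t)\le c\int_{[0,\infty)^m}\exp\{-(t+\|y\|)^{1/2}\}\,dy\to0.
\]
Choose $c$ so that $\eta_j\le1/4$ for all $j$. For large $T$ and measurable $\omega_j:[T,\infty)\to[1/2,1]$, put
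\[
f_j(x)=e^{-t}\omega_j(t)\pi_j(y\mid t)\,\ind\{t\ge T\}.
\]
For $l\ne j$, write the $j$th margin of $f_l$ as $e^{-t}(L_{jl}\omega_l)(t)$, $t\ge0$. The operator $L_{jl}$ is linear and positive. Since $x_j\le x_l-\sqrt{x_l}$ on the support of $f_l$,
\[
(L_{jl}1)(t)\le\int_{\max(T,t)}^\infty\tau^{q+m}e^{-\sqrt\tau}\,d\tau.
\]
Choose $T$ so that this is at most $1/(4d)$. The right side of the system
\[
\omega_j=1-\eta_j-\sum_{l\ne j}L_{jl}\omega_l\quad\text{on }[T,\infty),\qquad j=1,\dots,d,
\]
then preserves the class of $[1/2,1]$-valued functions and is a contraction in the supremum norm. Take its fixed point, which satisfies $\omega_j(t)\to1$.

The $j$th margin of $F=f_0+\dots+f_d$ is now $e^{-t}-\Delta_j(t)$, where $\Delta_j=0$ on $[T,\infty)$ and $e^{-t}/2\le\Delta_j(t)\le e^{-t}$ on $[0,T)$. Each $\Delta_j$ has the same integral $M=1-\int F>0$. Therefore
\[
f(x)=F(x)+M^{1-d}\prod_{j=1}^d\Delta_j(x_j)
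\]
has standard exponential margins. It is locally bounded, and $f_0(x)\le f(x)\le e^{-g(x)+o(\|x\|)}$ as $\|x\|\to\infty$, which gives \eqref{eq:dens}. For $l\ne j$, the term $e^tf_l(x)$ vanishes unless $x_l>t$, and is then at most $x_l^qe^{-\sqrt{x_l}}$. This gives \eqref{eq:fill}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix $j$ and omit it from the notation. We choose boxes $D_t\subset[0,\infty)^m$ that shrink to $\alpha$, with centres $c_t$ and half-sides $\ell_i(t)$. For $j=1$ in (ii) and (iii), take the box given by (R2) in $C(\lceil t\rceil^{\gamma-1})$, with $\gamma=0$ in the logarithmic case. Otherwise take $D_t=\alpha+[0,2/\log t]^m$. In every case, the assumptions on $\beta$ give
\[
\psi(t):=\min\{1,\ \min_it^{1-\beta_i}\ell_i(t)\}=t^{o(1)}.
\]
Put $\zeta(x)=\sup_{t\ge x}|\log\psi(t)|/\log t$, which decreases to zero. For a large constant $x_0$, define
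\[
L(t)=\frac1{\log t}\exp\Big\{-\int_{x_0}^t\zeta(x)\frac{dx}x\Big\},\qquad b_i(t)=t^{\beta_i}L(t).
\]
The function $L$ is slowly varying. The integral is at least $\zeta(t)\log(t/x_0)$, so $L(t)=O(\psi(t)/\log t)$. Hence $b(t)=o(t)$ and $M_t:=\min_it\ell_i(t)/b_i(t)\to\infty$.

Let $Z_t$ have density $k$ conditioned on $[-M_t,M_t]^m$. The distribution $S_t$ of $c_t+b(t)Z_t/t$ is supported by $D_t$. Its density is $O(\Pi_t)$, where $\Pi_t=\prod_i\{t/b_i(t)\}$. Set
\[
\sigma_{t,i}=-\Big(t^{-1/2}+\sup_{u\in D_t}|u_i-\alpha_i|\Big)\ind\{\alpha_i=1\},\qquad a(t)=t(c_t+\sigma_t),
\]
and let $\pi(\cdot\mid t)$ be the density of $a(t)+b(t)Z_t$.

(i) For large $t$, this density is polynomially bounded and supported by $[0,t-\sqrt t]^m$. On its support $y/t\to\alpha$ uniformly, so $g(x)-t=o(t)$. Lemma~\ref{lem:fill} therefore applies. The last two terms of \eqref{eq:fill} decay faster than any power of $t$, so the normalized conditional densities converge pointwise to $k$.

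(ii) Take $j=1$. On $D_t$ we have $tr\le t^\gamma$, so $S_t\le e^{\phi(t)}Q_t$ with
\[
\phi(t)=t^\gamma+\log\max\{1,\Pi_tI(t)\}+O(1).
\]
By \eqref{eq:fill}, $P_t(B+\sigma_t)\le S_t(B)+1-\omega_1(t)$, which gives \eqref{eq:err}. In the first case, $\phi(t)=t^\gamma+O(\log t)$. In the second, $\gamma=0$ and $\Pi_tI(t)=t^{\sum_i(1-\beta_i)-\mu+o(1)}\le t^{\kappa+o(1)}$.

(iii) Now $\sigma_t=0$ for $j=1$. Let $N\subset[0,1)^m$ be a compact neighbourhood of $A$. In the definition of $\pi_1$, replace $S_t$ by
\[
(1-\theta_t)S_t+\theta_tQ_t(\cdot\mid N),\qquad\theta_t=\min\{1,\Pi_tI(t)\}/\log t.
\]
Lemma~\ref{lem:fill} still applies, because $1/I(t)$ grows at most polynomially. After normalization the new term has density at most $\theta_t/\{\Pi_tI(t)Q_t(N)\}\to0$, so (i) remains true. On $N$, for large $t$, \eqref{eq:fill} gives
\[
\theta_t/2\le\frac{dP_t}{dQ_t}\le O\{e^{t^\gamma}\Pi_tI(t)\}+2\theta_t+ct^me^{-\sqrt t}I(t).
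\]
The last term is $o(\theta_t)$. Hence the oscillation of $R_t$ on $N$ is at most $\phi(t)+\log\log t+O(1)$.
\end{proof}

\subsection{Existence and form of the limit distribution}

We now drop the assumption that a conditional limit exists. Sets are said to \emph{converge in measure} if the volume of their symmetric difference with the limit tends to zero.

\begin{prop}\label{prop:exist}
Suppose that the error vanishes, with shifts $\sigma_t$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some normalization, $X$ has a conditional limit in total variation.
\item[(b)] There are $c_t\in\R^m$ and $w_t\in(0,\infty)^m$ such that, for every $v>0$, the sets $\{C(v/t)-c_t\}/w_t$ converge in measure to a set $\Omega_v$ with $0<|\Omega_v|<\infty$.
\end{enumerate}
In this case $w_{t,i}\in\RV^\infty_{-s_i}$ for some $s_i\ge0$, and $c_{t,i}$ can be taken constant when $s_i>0$. With that choice $\Omega_v=\Phi_v(\Omega_1)$ up to null sets, where, for some constants $\nu_i$,
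\[
\Phi_v(z)_i=\begin{cases}v^{s_i}z_i,&s_i>0,\\ z_i+\nu_i\log v,&s_i=0.\end{cases}
\]
The conditional limit holds with $a(t)=t(c_t+\sigma_t)$ and $b(t)=tw_t$. It is the distribution of $\Phi_\Gamma(V)$, where $V$ is uniform on $\Omega_1$, and $\Gamma$ is an independent gamma variable with shape $1+\sum_is_i$ and unit scale.
\end{prop}

No convexity, smoothness or regularity in the sense of Definition~\ref{def:reg} is assumed. Regular variation of the scale is a conclusion. By convergence to types, every normalization in (a) has $b_i\in\RV^\infty_{1-s_i}$.

The main step in deducing (b) from (a) is to show that $Q_t$ lives at levels $r=O(1/t)$, which can fail for a general continuous $g$. The following lemma is in the spirit of the results of Balkema et al.\ (1999) on exponential families.

\begin{lemma}\label{lem:tight}
Let $U_t$ have distribution $Q_t$. If $tr(U_t)-n_t$ converges in distribution for some constants $n_t$, then $n_t=O(1)$.
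\end{lemma}

\begin{proof}
There is $M>0$ such that, for large $t$, the interval $J_t=[x_t,x_t+2M/t]$ with $x_t=(n_t-M)/t$ satisfies $Q_t(r\in J_t)\ge0.9$. Choose $\theta>1$ with $e^{4M(\theta-1)}\le2$. We claim that $Q_{\theta t}(r<x_t)<1/2$.

If not, then by continuity $Q_\tau(r<x_t)=1/2$ for some $\tau\in[t,\theta t]$. The interval $J_\tau$ must then contain $x_t$. With $J'=[x_t-2M/t,x_t)$, it follows that
\[
\frac{Q_\tau(r\in J')}{Q_\tau(r\in J_t)}\ge\frac{0.4}{0.5},\qquad\text{whereas}\qquad\frac{Q_t(r\in J')}{Q_t(r\in J_t)}\le\frac{0.1}{0.9}.
\]
But $dQ_\tau/dQ_t\propto e^{-(\tau-t)r}$ varies by a factor of at most 2 on $\{r\in J'\cup J_t\}$. This contradiction proves the claim.

By the claim, $J_{\theta t}$ meets $[x_t,\infty)$, so $x_t\le x_{\theta t}+2M/t$. Also $x_t\to0$, since $r(U_t)\to0$ in probability. Summing along $t,\theta t,\theta^2t,\dots$ gives $tx_t\le2M\theta/(\theta-1)$. Finally, $n_t\ge-M$ because $r\ge0$.
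\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
As the error vanishes, we may work with $U_t\sim Q_t$ in place of $Y/t-\sigma_t$.

\emph{(a) implies (b).} Put $c_t=a(t)/t-\sigma_t$ and $w_t=b(t)/t$. The vector $Z_t=(U_t-c_t)/w_t$ has a density of the form
\[
k_t(z)=\exp\{n_t-tr(c_t+w_tz)\},
\]
and $k_t$ converges in $L^1$ to the density $k$ of a vector $Z$. For bounded continuous $\chi$, we have $\int\chi(k_t)k_t\to\int\chi(k)k$. Thus $tr(U_t)-n_t=-\log k_t(Z_t)$ converges in distribution to $-\log k(Z)$. By Lemma~\ref{lem:tight}, $n_t$ is bounded. Consequently $tr(U_t)$ is tight and $k$ is essentially bounded.

Put $n=\log\operatorname{ess\,sup}k$, $h=n-\log k$ and $\delta_t=n_t-n$. Then $tr(U_t)-\delta_t$ converges in distribution to $h(Z)$, whose lower endpoint is zero. For each $\eta>0$, therefore,
\begin{equation}\label{eq:end}
Q_t(tr<\delta_t-\eta)\to0,\qquad\liminf Q_t(tr<\delta_t+\eta)>0.
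\end{equation}
The second relation gives $\liminf\delta_t\ge0$. By tightness, $dQ_{2t}/dQ_t=e^{-tr}/\mathbb Ee^{-tr(U_t)}$ is uniformly bounded, so the first gives $Q_{2t}(2tr<2\delta_t-2\eta)\to0$. Comparing this with \eqref{eq:end} at $2t$ shows that $\delta_{2t}+\eta>2\delta_t-2\eta$ eventually. As $\delta_t$ is bounded, $\limsup\delta_t\le3\eta$. Hence $\delta_t\to0$, and
\[
e^{-tr(c_t+w_t\,\cdot)}\to e^{-h}\qquad\text{in }L^1.
\]

Let $\Omega_v=\{h\le v\}$ and $H(v)=|\Omega_v|$, which is positive and finite for $v>0$. The last display gives the convergence in (b) at each continuity point of $H$. In particular, $|C(v/t)|/|C(v'/t)|\to H(v)/H(v')$ for all $v,v'$ outside a countable set. By the characterization theorem, $H$ agrees with a multiple of a power function outside that set. Being monotone, it does so everywhere. Thus $H$ is continuous, and (b) holds for all $v>0$.

\emph{(b) implies (a) and the remaining statements.} The uniform distribution on $C(v/t)$ converges under both normalizations $(c_t,w_t)$ and $(c_{t/v},w_{t/v})$. The limits are uniform on $\Omega_v$ and $\Omega_1$. Convergence to types, applied to each coordinate, gives
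\[
w_{t/v}/w_t\to\Lambda_v\in(0,\infty)^m,\qquad(c_{t/v}-c_t)/w_t\to B_v,\qquad\Omega_v=\Lambda_v\Omega_1+B_v.
\]
Hence $w_{t,i}\in\RV^\infty_{-s_i}$ and $\Lambda_{v,i}=v^{s_i}$ for some $s_i$. Since $C(1/t)\subseteq[0,2]^m$, the function $w_t$ is eventually bounded, so $s_i\ge0$.

Fix a coordinate and omit its index. The limits satisfy $B_{vv'}=B_v+v^sB_{v'}$. If $s=0$, measurability gives $B_v=\nu\log v$. If $s>0$, symmetry in $v$ and $v'$ gives $B_v=x(1-v^s)$ for some $x$, and replacing $c_t$ by $c_t+xw_t$ makes $B_v=0$. Then $c_{2t}-c_t=o(w_t)$, while $w_{2t}/w_t\to2^{-s}<1$. So $c_{2^nt}$ has a limit as $n\to\infty$, which differs from $c_t$ by $o(w_t)$. This limit does not depend on $t$, because $c_{2^nt}-c_{2^nt'}\to0$. We may therefore replace $c_t$ by it, and $\Omega_v=\Phi_v(\Omega_1)$ follows.

Put $S=\sum_is_i$. Then $|C(\cdot)|\in\RV^0_S$ and, for all large $t$ and all $v>0$,
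\[
|C(v/t)|/|C(1/t)|\le\text{const}\cdot(1+v)^{m+S+1}.
\]
For $v\le\eps_0t$, with $\eps_0$ small, this follows from monotonicity and Potter's bounds. For $v>\eps_0t$, use $|C(v/t)|\le(1+v)^m$ and $1/|C(1/t)|\le t^{S+1}$. Dominated convergence in \eqref{eq:layer} now gives
\[
e^{-tr(c_t+w_tz)}\to\int_0^\infty e^{-v}\,\ind\{z\in\Omega_v\}\,dv\qquad\text{in }L^1(dz).
\]
Since $|\Omega_v|=v^S|\Omega_1|$, the right side is proportional to the density of $\Phi_\Gamma(V)$.
\end{proof}

\begin{cor}\label{cor:biv}
Let $d=2$, and suppose that the error vanishes.
\begin{enumerate}
\item[(i)] A conditional limit in total variation is of one of two kinds. Either it is uniform on a set of finite measure, and $b\in\RV^\infty_1$; or $b\in\RV^\infty_{1-s}$ for some $s>0$, and up to location the limit has density proportional to
\begin{equation}\label{eq:power}
e^{-c_+z^{1/s}}\ind\{z>0\}+e^{-c_-|z|^{1/s}}\ind\{z<0\},
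\end{equation}
where $c_\pm\in(0,\infty]$ are not both infinite.
\item[(ii)] Suppose that $A=\{\alpha\}$ and $r(\alpha\pm u)/r_0(u)\to c_\pm$ as $u\downarrow0$, where $r_0\in\RV^0_{1/s}$ and $s,c_\pm$ are as in (i). Then the limit \eqref{eq:power} holds with $a(t)=t(\alpha+\sigma_t)$ and $b(t)=tw_t$, where $w_t\to0$ and $tr_0(w_t)\to1$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The sets $\Omega_v$ increase with $v$, up to null sets. If $s=0$ they have equal measure, so they coincide. If $s>0$, the sets $v^s\Omega_1$ increase. The indicator of $\Omega_1$ is then almost everywhere equal to a non-increasing function of $|z|$ on each half-line. Thus $\Omega_1=[-c_-^{-s},c_+^{-s}]$ for some $c_\pm$, which gives \eqref{eq:power}.

(ii) The sets $C(\eps)$ shrink to $\alpha$, and $r_0$ is asymptotically equivalent to an increasing function. Hence (b) holds with $c_t=\alpha$ and $\Omega_v=v^s[-c_-^{-s},c_+^{-s}]$.
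\end{proof}

\begin{rmk}
Read \eqref{eq:NW} with $v(t)$ independent of the path $x_t$. Then $R_t$ has no oscillation, so under the hypotheses of Nolde and Wadsworth the error vanishes. Their limit density is positive on $(0,\infty)$, so it has the form \eqref{eq:power} with $c_+<\infty$. Moreover, $tr(\alpha+w_tz)\to c_+z^{1/s}$ locally in measure on $z>0$. If $r(\alpha+\cdot)\in\RV^0_{1/(1-\beta)}$, this forces $s=1-\beta$. We thus recover their part (ii), without the condition on $a(t)-\alpha t$.
\end{rmk}

\begin{rmk}
Let $d=2$, $A=\{\alpha\}$ with $\alpha>0$, and $r(\alpha\pm\cdot)\in\RV^0_{1/(1-\beta^\pm)}$ with $\beta^-<\beta^+<1$. At the end of their Section~4.1, Nolde and Wadsworth suggest that unequal indices of this kind lead to a limit with positive support only. For vanishing error this follows from Corollary~\ref{cor:biv}(ii), with $c_-=\infty$. More generally, the estimates \eqref{eq:basic} on each side of $\alpha$ give $Q_t([0,\alpha))=t^{\beta^--\beta^++o(1)}$. So if the error is $o(\log t)$, any limit with $a(t)=t(\alpha+\sigma_t)$ is supported by $[0,\infty)$. Without a condition on the error, the suggestion fails by Proposition~\ref{prop:sharp}(i).
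\end{rmk}

The sufficiency of (b) is a version of Laplace's method. Athreya and Hwang (2010) obtain limits of $Q_t$ under power scalings and a domination condition; see also Bras (2022). For bivariate polar representations, limits like those in Corollary~\ref{cor:biv}(ii) are given by Foug\`eres and Soulier (2010) and, with unequal one-sided indices, by Barbe and Seifert (2013). These works assume regular variation. Proposition~\ref{prop:exist} identifies the form of it that is also necessary.

\section{Examples}\label{sec:ex}

All of the examples have $d=2$.

\subsection{A limit at the smallest contact point}

Let $f_0(x,y)=\frac12e^{-\max(x,y)}\{1+\max(x,y)\}^{-3}$. Its marginal density is at most $\frac12e^{-x}(1+x)^{-2}$. Write this margin as $e^{-x}-\Delta(x)$, and put
\[
f(x,y)=f_0(x,y)+\Delta(x)\Delta(y)\Big/\int_0^\infty\Delta.
\]
The margins of $f$ are standard exponential, and \eqref{eq:dens} holds with $g(x,y)=\max(x,y)$. Thus $A=[0,1]$. However, $e^tf(t,y)\to\Delta(y)/\int\Delta$, which is a positive density on $(0,\infty)$. So the conditional densities converge with $a=0$ and $b=1$, and $\alpha=0$.

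By symmetry the same is true given $X_2$. This contradicts Proposition~5(iii) of Nolde and Wadsworth (2022) and Proposition~1(ii) of Papastathopoulos and Wadsworth (2026). Convergence to types shows that $\alpha$ is unique, but a larger contact point need not carry any limiting conditional probability.

Here $\mu=s=\beta=0$. The density of $P_t$ is $O(t)$ on $[0,1]$, and $P_t([0,1])\to1$. The error is therefore at most $\log t+O(1)$, and the lower bound in \eqref{eq:interval} is attained with $\kappa=1$.

\subsection{Two contact points and vanishing error}

Let $g(x,y)=\max(x,y)\{1+(u-\frac14)^2|u-\frac34|\}$, where $u=\min(x,y)/\max(x,y)$. Then $A=\{\frac14,\frac34\}$, with exponents $\frac12$ and $1$ respectively. In Lemma~\ref{lem:fill}, take both $\pi_j(\cdot\mid t)$ to be the density of $tU$, where $U$ has distribution $Q_t(\cdot\mid[0,\frac78])$. The resulting density has vanishing error.

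The part of $C(v/t)$ near $\frac34$ has length $O(1/t)$. So condition (b) of Proposition~\ref{prop:exist} holds with $c_t=\frac14$, $w_t=t^{-1/2}$ and $\Omega_v=[-\sqrt{2v},\sqrt{2v}]$. The conditional limit is standard normal, with $a(t)=t/4$ and $b(t)=t^{1/2}$. The largest contact point can thus be the wrong one even when the error vanishes.

\subsection{Gaussian copula}

For correlation $\rho\in(0,1)$, we have $r(u)=(u^{1/2}-\rho)^2/(1-\rho^2)$. The normal quantile $z$ corresponding to the exponential value $x$ satisfies $z^2=2x-\log(4\pi x)+o(1)$. Substituting this in the density gives $R_t(u)=\psi_1(u)\log t+\psi_2(u)+o(1)$, locally uniformly in $u>0$, with $\psi_1,\psi_2$ smooth.

Given $X_1=t$, the Gaussian representation shows that $Y=\rho^2t+O_P(t^{1/2})$. Lemma~\ref{lem:osc}, with $N_t=[\rho^2-t^{-1/4},\rho^2+t^{-1/4}]$, shows that the error vanishes. Since $r(\rho^2+u)\sim u^2/\{4\rho^2(1-\rho^2)\}$, Corollary~\ref{cor:biv} gives $a(t)=\rho^2t$, $b(t)=t^{1/2}$ and a centred normal limit with variance $2\rho^2(1-\rho^2)$. This is the limit found by Heffernan and Tawn (2004), here read from $G$.

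\subsection{Inverted logistic copula}

The joint survival function is $e^{-g}$, where $g(x,y)=(x^{1/\theta}+y^{1/\theta})^\theta$ and $\theta\in(0,1)$. Here $A=\{0\}$ and $s=\mu=\theta$. The density vanishes at $y=0$, so $R_t$ is unbounded near the contact point.

Differentiation shows that, for $t\ge1$, the density of $P_t$ is at most $\theta^{-1}tu^{1/\theta-1}e^{-tr(u)}$, and that $P_t((u,\infty))\le e^{-tr(u)}$. Since $I(t)\asymp t^{-\theta}$, we have $dP_t/dQ_t=O\{(t^\theta u)^{1/\theta-1}\}$, which is tight under $P_t$. The error is therefore bounded, and Proposition~\ref{prop:convex} gives $b(t)\asymp t^{1-\theta}$.

The limit has survival function $\exp(-\theta z^{1/\theta})$, $z>0$ (Heffernan and Tawn, 2004), so its density is not of the form \eqref{eq:power}. A bounded error thus need not determine the limit distribution.

\section{Discussion}\label{sec:disc}

A value of $\beta$ read from an estimated limit set rests on a second-order assumption. At a regular contact point, when the volume exponent exists, the assumption needed is an error of $o(\log t)$. If the error is only $t^{o(1)}$, the geometric value $1-s_i$ is still an upper bound for $\beta_i$, but every smaller value is possible. Under the same conditions, when $G$ touches a face at several points, an error of $o(\log t)$ selects among them by flatness.

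Some restrictions remain. We have assumed a continuous gauge function, which excludes negatively correlated Gaussian variables in exponential margins. The exact range of the scale indices is known only at regular points. Its sharpness for the pointwise remainder $R_t$, rather than for \eqref{eq:err}, is proved only when $A$ avoids the other faces of the cube. Finally, Proposition~\ref{prop:exist} concerns convergence in total variation, and we do not know a geometric criterion for weak convergence when $g$ is arbitrary.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Athreya, K.~B. and Hwang, C.-R. (2010). Gibbs measures asymptotics. \emph{Sankhy\=a A}, 72, 191--207.
\item Balkema, A.~A. and Embrechts, P. (2007). \emph{High Risk Scenarios and Extremes}. European Mathematical Society.
\item Balkema, A.~A., Embrechts, P. and Nolde, N. (2010). Meta densities and the shape of their sample clouds. \emph{J. Multivariate Anal.}, 101, 1738--1754.
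\item Balkema, A.~A., Embrechts, P. and Nolde, N. (2012). Sensitivity of the limit shape of sample clouds from meta densities. \emph{Bernoulli}, 18. arXiv:0912.5337.
\item Balkema, A.~A., Kl\"uppelberg, C. and Resnick, S.~I. (1999). Limit laws for exponential families. \emph{Bernoulli}, 5, 951--968.
\item Barbe, Ph. and Seifert, M.~I. (2013). A conditional limit theorem for a bivariate representation of a univariate random variable and conditional extreme values. arXiv:1311.0540.
\item Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Bras, P. (2022). Convergence rates of Gibbs measures with degenerate minimum. \emph{Bernoulli}, 28. arXiv:2101.11557.
\item Davis, R.~A., Mulrow, E. and Resnick, S.~I. (1988). Almost sure limit sets of random samples in $\R^d$. \emph{Adv. Appl. Probab.}, 20, 573--599.
\item Foug\`eres, A.-L. and Soulier, P. (2010). Limit conditional distributions for bivariate vectors with polar representation. \emph{Stoch. Models}, 26, 54--77.
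\item Heffernan, J.~E. and Resnick, S.~I. (2007). Limit laws for random vectors with an extreme component. \emph{Ann. Appl. Probab.}, 17, 537--571.
\item Heffernan, J.~E. and Tawn, J.~A. (2004). A conditional approach for multivariate extreme values. \emph{J. R. Stat. Soc. B}, 66, 497--546.
\item Kleijn, B.~J.~K. (2021). Frequentist validity of Bayesian limits. \emph{Ann. Statist.}, 49, 182--202.
\item Nolde, N. and Wadsworth, J.~L. (2022). Linking representations for multivariate extremes via a limit set. \emph{Adv. Appl. Probab.}, 54, 688--717. Numbering follows arXiv:2012.00990.
\item Papastathopoulos, I. and Wadsworth, J.~L. (2026). Geometric extremal graphical models and coefficients of extremal dependence on block graphs. arXiv:2601.00239.
\item Simpson, E.~S. and Tawn, J.~A. (2024). Estimating the limiting shape of bivariate scaled sample clouds: with additional benefits of self-consistent inference for existing extremal dependence properties. arXiv:2207.02626.
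\item Tendijck, S., Tawn, J.~A. and Jonathan, P. (2023). Extremal characteristics of conditional models. \emph{Extremes}, 26. arXiv:2202.11673.
\end{list}

\end{document}
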